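# How Wide Can the Sensing Matrix Be? The Boundary of LASSO Universality and the Limit Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panahi and Hassibi proved universality of regularized least squares for $m\times n$ i.i.d. matrices with $n=O(m)$. We treat $m\ll n\le m^{O(1)}$, with Gaussian noise and with sparsity and regularization scaled to the dimension. Over the standardized entry laws with a finite moment of order $\alpha>2$, the LASSO error is universal if and only if $n=O((m\log m)^{\alpha/2})$. For the class of Panahi and Hassibi the boundary is $(m\log m)^3$. This follows from exact limits for the cost and the error, valid under a convergence condition on the largest entry of a row. In these limits the squared loss becomes a Huber loss with a random threshold. For power-law tails we also find the exact phase transition of basis pursuit. Standardizing the columns restores the Gaussian LASSO limit for every polynomial $n$.

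## 1 Main Results

The general universality theorem of [1] assumes six moments and $n=O(m)$. Its LASSO theorem also needs sub-Gaussian entries and, for the error, a bound on the effective sparsity. We determine how large $n$ can be under a moment assumption alone, and what replaces the Gaussian formula afterwards.

**Definition 1.** *For $\alpha>2$, a matrix $\mathbf A=\mathbf A'/\sqrt m$ is $\alpha$-regular if the entries $a_{ij}$ of $\mathbf A'$ are independent copies of a variable $a$ with $\mathbb Ea=0$, $\mathbb Ea^2=1$ and $\mathbb E|a|^\alpha<\infty$. The law of $a$ does not depend on the dimensions.*

The scaled-regular matrices of [1] are the 6-regular ones with vanishing third and fifth moments.

Put $L=2\log(n/m)$. When $n/m\to\infty$, a Gaussian matrix recovers about $m/L$ nonzero entries by $\ell_1$ minimization [2], and the natural size of the LASSO parameter is $\sqrt L$. We therefore introduce a scale $T=T_m$, whose main value is $\sqrt L$.

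The signal $\mathbf x_0$ vanishes outside a fixed set $S$ of size $k$. Its entries on $S$ are $TX_j$, where the $X_j$ are i.i.d. copies of a variable $X$ with $\mathbb EX^2<\infty$. We observe $\mathbf y=\mathbf A\mathbf x_0+\boldsymbol\nu$, where $\boldsymbol\nu\sim N(0,\sigma^2\mathbf I)$, $\sigma>0$, and $\mathbf A,\mathbf x_0,\boldsymbol\nu$ are independent. The problem is

$$\Phi=\frac1m\min_{\mathbf x}\Big\{\frac12\|\mathbf y-\mathbf A\mathbf x\|_2^2+T^2\sum_{j=1}^nf(x_j/T)\Big\}.\tag{1}$$

Here $f:\mathbb R\to\mathbb R$ is even and convex, with $f(0)=0$ and $\lambda:=f'(0+)>0$. This includes the LASSO, $f(x)=\lambda|x|$, and the elastic net. We write $\hat{\mathbf x}$ for a minimizer and $\mathbf w=\hat{\mathbf x}-\mathbf x_0$ for its error. Limits are taken along a sequence $m\to\infty$, under the following conditions.

**(A1)** $n/m\to\infty$, $\ n\le m^{O(1)}$, $\ T=o(\sqrt m)$, $\ \sqrt L/T\to c\in[0,\infty)$, and $kT^2/m\to\rho\in(0,\infty)$.

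**(A2)** $\max_{j\le n}|a_{1j}|/(T\sqrt m)$ converges in law to a finite variable $Z$, and $\Pr(Z\le t)>0$ for every $t>0$.

The universality theorems of [1, 3–6] concern proportional or nearly proportional dimensions. For wide matrices, the closest work is that of Lecué and Mendelson [7]. They show that control of about $\log n$ moments gives the Gaussian sample size up to constants. They also construct an $n$-dependent law whose spiky columns defeat basis pursuit on 1-sparse vectors. The idea that such columns imitate coordinate vectors is theirs.

It is classical that an $\ell_1$-penalized identity block produces the Huber loss; see [8]. Lecué and Shang [9] derive LASSO rates through an effective loss generated by part of the columns. Non-Gaussian limits for entries of infinite variance are computed by the replica method in [10].

To our knowledge, the exact boundary and the non-Gaussian limits below are new. We claim no novelty for the formulas in the case of a Gaussian matrix.

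### 1.1 Essential Equation

Let $\Gamma$ be standard Gaussian and independent of $Z$. With $\lambda/0=\infty$, define for $p>0$

$$R_s=\operatorname{sign}(\Gamma)\min\{s|\Gamma|,\lambda/Z\},\qquad s(p)=\max\{s\in[0,p]:\ c^2\,\mathbb ER_s^2\le\lambda^2\},$$

$$\beta(p)=\mathbb E[\Gamma R_{s(p)}],\qquad \ell(p)=p\beta(p)-\tfrac12\mathbb ER_{s(p)}^2.\tag{2}$$

When $s(p)=p$, the number $\ell(p)$ is the expected Huber loss of $p\Gamma$ at the random threshold $\lambda/Z$.

As in [1], let $\hat x_f(q,y)$ minimize $\frac q2(x-y)^2+f(x)$ over $x$. The role of the essential optimization of [1] is played here by the equation

$$p^2=\sigma^2+\rho\,\mathbb EW_p^2,\qquad W_p=\hat x_f\big(\beta(p)/p,\,X\big)-X.\tag{3}$$

### 1.2 The Limit for Wide Matrices

**Theorem 1.** *Let $\mathbf A$ be $\alpha$-regular for some $\alpha>2$, and assume (A1) and (A2). Then (3) has a unique solution $\hat p>0$, and the following hold.*

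1. *$\Phi\to_p\ell(\hat p)+\rho\,\mathbb Ef(X+W_{\hat p})$.*
2. *Let $x_j^*=T\hat x_f(\beta(\hat p)/\hat p,X_j)$ on $S$, and $x_j^*=0$ elsewhere. Uniformly over the minimizers of (1),*
$$\frac{\|\hat{\mathbf x}-\mathbf x^*\|_2^2}{m}\to_p0,\qquad \frac{\|\mathbf w\|_2^2}{m}\to_p\hat p^2-\sigma^2.$$

Thus the law of the entries enters the limit only through the largest entry of a row.

### 1.3 The Boundary for the Original LASSO

**Theorem 2.** *Fix $\alpha>2$, take $T=\sqrt L$, and assume (A1).*

1. *If $n=O((m\log m)^{\alpha/2})$, then every $\alpha$-regular matrix satisfies (A2) with $Z=0$. Its limits in Theorem 1 equal those of a Gaussian matrix. For the LASSO, (3) becomes*
$$p^2=\sigma^2+\rho\,\mathbb E\min\{X^2,\max(\lambda,p)^2\}.$$
2. *Otherwise there are an $\alpha$-regular matrix with symmetrically distributed entries and a subsequence with the following property. For every $\lambda>0$ and every unbounded $X$, the LASSO error $\|\mathbf w\|_2^2/m$ converges in probability along the subsequence to a value strictly above the Gaussian limit.*

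For $\alpha=6$, the matrix in part 2 is scaled-regular in the sense of [1]. LASSO universality over that class therefore extends to $n=O((m\log m)^3)$ and no further.

### 1.4 Further Results

We next consider basis pursuit, which minimizes $\|\mathbf x\|_1$ subject to $\mathbf A\mathbf x=\mathbf A\mathbf x_0$. Set $\lambda=1$ and $s_*=\sup\{s:c^2\mathbb ER_s^2\le1\}\in(0,\infty]$, and define

$$\varphi=\lim_{p\to\infty}\beta(p)=\mathbb E\big[|\Gamma|\min\{s_*|\Gamma|,1/Z\}\big].\tag{4}$$

**Theorem 3.** *Assume (A1) and one of the following conditions.*

- *(a) $\mathbf A$ is $\alpha$-regular for some $\alpha>2$, $c>0$, and (A2) holds with $Z=0$.*
- *(b) The entries of $\mathbf A'$ are i.i.d., centered and of unit variance, with $\Pr(|a|>t)\sim Kt^{-\alpha}$ for some $K>0$ and $\alpha>2$. Moreover $(Kn)^{1/\alpha}/(T\sqrt m)\to\kappa\in(0,\infty)$, so that (A2) holds with $\Pr(Z\le t)=e^{-(\kappa/t)^\alpha}$.*

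*Let $\mathbf x_0$ be any deterministic vector with support $S$. With probability tending to one, $\mathbf x_0$ is the unique solution of basis pursuit if $\rho<\varphi^2$, and is not a solution if $\rho>\varphi^2$.*

For a power law as in (b) and $m\ll n\ll m^\alpha$, this gives the following critical sparsities. Here $g_r=\int_0^\infty t^{r/\alpha}e^{-t}\,dt$.

| Limit of $(Kn)^{1/\alpha}/\sqrt{mL}$ | Critical $k$, up to a factor $1+o(1)$ |
|---|---|
| $0$ | $m/L$ |
| $\kappa\in(0,\sqrt{g_2})$ | $\varphi^2m/L$, with $c=1$ in (4) |
| in $[\sqrt{g_2},\infty]$ | $\frac2\pi g_1^2\,m^2(Kn)^{-2/\alpha}$ |

Indeed, $\mathbb EZ^{-r}=g_r\kappa^{-r}$, so $s_*=\infty$ exactly when $\kappa^2\ge c^2g_2$. For a finite limit we take $T=\sqrt L$. For an infinite limit we take $T=(Kn)^{1/\alpha}/\sqrt m$, so that $c=0$.

Finally, the boundary disappears when the columns are standardized.

**Theorem 4.** *Let $\mathbf A$ be $\alpha$-regular for some $\alpha>2$, take $T=\sqrt L$, and assume (A1). Replace the penalty in (1) by $\lambda T\sum_j\|\mathbf A_j\|_2|x_j|$, where $\mathbf A_j$ is the $j$th column. Then the conclusions of Theorem 1 hold with $f(x)=\lambda|x|$ and $Z=0$, whether or not (A2) holds.*

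## 2 Definitions

"With high probability" means with probability tending to one. The proofs use a small parameter $\varepsilon>0$. Constants in $O(\cdot)$ do not depend on $\varepsilon$ or $m$, while $o(\cdot)$ and $o_p(\cdot)$ refer to $m\to\infty$ with $\varepsilon$ fixed.

**Definition 2. (rescaled problem)** Put $h=T/\sqrt m$, $\langle\mathbf x,\mathbf y\rangle_m=\mathbf x^T\mathbf y/m$ and $\|\mathbf x\|_m=\|\mathbf x\|_2/\sqrt m$. By (A1), $h\to0$, $T\to\infty$, $h^2k\to\rho$ and $k=o(m)$.

A *reference vector at level* $p\ge\sigma$ is a deterministic $\mathbf u^*$, supported on $S$, with $\|\mathbf u^*\|_2^2\to p^2-\sigma^2$ and $\|\mathbf u^*\|_\infty\to0$. Given one, write $s=s(p)$, $R=R_s$, $q=\beta(p)/p$, $\mathbf e=\boldsymbol\nu-\mathbf A'\mathbf u^*$ and

$$F_0(\mathbf v)=\tfrac12\|\mathbf e-\mathbf A'\mathbf v\|_m^2-q\,\mathbf v^T\mathbf u^*+\lambda h\|\mathbf v_{S^c}\|_1.$$

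**Definition 3. (splitting the matrix)** Fix $\alpha_0>2$ with $\mathbb E|a|^{\alpha_0}<\infty$, and $\delta>0$ with $\delta':=(\frac12-\delta)\alpha_0-1>0$. Put $\tau=m^{1/2-\delta}$. An entry $a_{ij}$ with $j\notin S$ is *exceptional* if $|a_{ij}|>\tau$. The numbers $\pi_m=\Pr(|a|>\tau)$ and $\mu=\mathbb E[a\mid |a|\le\tau]$ satisfy

$$m\pi_m=O(m^{-\delta'}),\qquad |\mu|=O(\tau^{1-\alpha_0})=o(m^{-1/2}).\tag{5}$$

For a large constant $D$ we have $n(m\pi_m)^{D+1}\to0$. Hence, with high probability, no column has more than $D$ exceptional entries.

In $\mathbf A'_{S^c}$, replace each exceptional entry by an independent sample of $a$ conditioned on $|a|\le\tau$. Then subtract $\mu$ from every entry, and call the result $\mathbf B=(b_{ij})$. Its entries are i.i.d., centered and bounded by $2\tau$, with variance $1+o(1)$ and bounded $\alpha_0$th moment.

Let $\mathcal G$ be the $\sigma$-field generated by $\boldsymbol\nu$, $\mathbf A'_S$ and the positions and values of the exceptional entries. Then **$\mathbf B$ is independent of $\mathcal G$**.

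Let $\Lambda(\theta)=\log\mathbb Ee^{\theta b_{ij}}$. When $|\theta|\tau=o(1)$, tilting by $e^{\theta b_{ij}}$ changes the law by a density that is uniformly $1+o(1)$. Therefore, uniformly in such a range,

$$\Lambda''(\theta)=1+o(1),\qquad\Lambda'(\theta)=(1+o(1))\theta,\qquad\Lambda(\theta)=(1+o(1))\theta^2/2.\tag{6}$$

**Definition 4. (dual vector)** Let $Z_i$ be the largest modulus of an exceptional entry in row $i$, divided by $hm=T\sqrt m$. Set $Z_i=0$ if there is none. Define

$$r_i=\psi(e_i,Z_i),\qquad\psi(x,z)=\operatorname{sign}(x)\min\{s|x|/p,\ \lambda/z\}\,\mathbb 1\{\varepsilon<|x|\le1/\varepsilon\}.$$

Then $|r_i|\le1/\varepsilon$ and $Z_i|r_i|\le\lambda$. Also put $e_i^\circ=e_i\mathbb 1\{|e_i|\notin(\varepsilon,1/\varepsilon]\}$.

The pairs $(e_i,Z_i)$ are i.i.d. By Lyapunov's theorem and (A2), they converge in law to $(p\Gamma,Z)$. The $e_i^2$ are uniformly integrable. Moreover $|R|\le p|\Gamma|$ and $\mathbb E[\Gamma^2;\ p|\Gamma|\notin(\varepsilon,1/\varepsilon]]=O(\varepsilon^3)$. The law of large numbers gives

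$$\|\mathbf r\|_m\to_p\bar r,\qquad\bar r^2=\mathbb ER^2-O(\varepsilon^3),\qquad c\bar r\le\lambda,\tag{7}$$

$$\langle\mathbf r,\mathbf e\rangle_m-\tfrac12\|\mathbf r\|_m^2=\ell(p)+O(\varepsilon^3)+o_p(1),\qquad\|\mathbf e^\circ\|_m^2=O(\varepsilon^3)+o_p(1).\tag{8}$$

Since $\mathbb ER^2>0$, the number $\bar r$ stays away from zero as $\varepsilon\to0$.

## 3 Proofs

### 3.1 A Technical Result

All four theorems rest on the following lemma.

**Lemma 1.** *Let $\mathbf A$ be $\alpha_0$-regular, assume (A1) and (A2), and let $\mathbf u^*$ be a reference vector at level $p$.*

1. *For every small $\varepsilon$ there is a random $\mathbf v$, supported off $S$, with $\|\mathbf v\|_\infty/h\to_p0$ and*
$$F_0(\mathbf v)\le\ell(p)+O(\varepsilon^3)+o_p(1).$$
*If $Z=0$, we can also arrange that $h\|\mathbf A'\mathbf v\|_\infty\to_p0$.*
2. *Fix $M>0$ and let $V=\{\mathbf v:\|\mathbf v\|_2\le1,\ h\|\mathbf v_{S^c}\|_1\le M\}$. There is $c_0>0$ such that, for every small $\varepsilon$, with probability at least $1-O(\sqrt\varepsilon)-o(1)$,*
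$$F_0(\mathbf v)\ge\ell(p)+c_0\varepsilon^2\|\mathbf v\|_2-O(\varepsilon^{5/2})\quad\text{for all }\mathbf v\in V.$$
3. *Let $F\ge F_0$ be a random finite convex function. Suppose $F(\mathbf v)-F_0(\mathbf v)\to_p0$ whenever $\mathbf v$ is supported off $S$, $\|\mathbf v\|_\infty/h\to_p0$ and $h\|\mathbf v\|_1=O_p(1)$. Then $\inf F\to_p\ell(p)$, and there is a random $\mathbf v^\circ$ with*
$$\sup\{\|\mathbf v\|_2:\ F(\mathbf v)\le F(\mathbf v^\circ)\}\to_p0.$$

#### 3.1.1 Proof of Lemma 1

We use Lemmas 2–4, which are proved afterwards.

**Step 1: Construction for part 1.** Put $\chi=p/s-1\ge0$ and $\mathbf d=\mathbf e-\mathbf e^\circ-(1+\chi)\mathbf r$. We fit $\chi\mathbf r$ with ordinary columns and $\mathbf d$ with the row maxima.

If $\chi=0$, take $\mathbf v^1=0$. Otherwise $c^2\mathbb ER^2=\lambda^2$, and in particular $c>0$. By (5), with high probability at least $n/2$ columns outside $S$ have no exceptional entry. On these columns $\mathbf A'_j=\mathbf B_j+\mu\mathbf 1$. Apply Lemma 3 to them, conditionally on $\mathcal G$, with $\mathbf z=\chi\mathbf r$ and $\eta=\varepsilon^3$. Since $|\mu|/h\to0$, we obtain $\mathbf v^1$ with $\|\mathbf v^1\|_\infty=o(h)$ and

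$$\|\mathbf A'\mathbf v^1-\chi\mathbf r\|_m\to_p0,\qquad h\|\mathbf A'\mathbf v^1\|_\infty\to_p0,\qquad\lambda h\|\mathbf v^1\|_1=\chi\|\mathbf r\|_m^2+O(\varepsilon^3)+o_p(1).$$

If $d_i\ne0$, then $|r_i|=\lambda/Z_i$ and $r_id_i>0$. Thus $\lambda|d_i|/Z_i=r_id_i\le\varepsilon^{-2}$. Let $j(i)$ be the first column attaining $Z_i$, and call such a row *good* if that column has no other exceptional entry. Given row $i$, this fails with probability at most $m\pi_m\to0$.

Put $v^2_{j(i)}=d_i/a_{ij(i)}$ for the good rows, and set the other coordinates of $\mathbf v^2$ to zero. Then

$$\lambda h\|\mathbf v^2\|_1\le\langle\mathbf r,\mathbf d\rangle_m,\qquad\|\mathbf v^2\|_\infty\le\frac{h}{\lambda\varepsilon^2T^2},\qquad\|\mathbf v^2\|_2^2\le\|\mathbf v^2\|_\infty\|\mathbf v^2\|_1=o(1).$$

Because $\mathbf v^2$ is $\mathcal G$-measurable, $\mathbb E\|\mathbf B\mathbf v^2\|_m^2\to0$. The $i$th coordinate of $\mathbf A'\mathbf v^2-\mathbf B\mathbf v^2$ differs from $d_i\mathbb 1\{i\text{ good}\}$ by at most $|\mu|\|\mathbf v^2\|_1+\tau\|\mathbf v^2\|_\infty=o(1)$. Hence $\|\mathbf A'\mathbf v^2-\mathbf d\|_m\to_p0$. If $Z=0$, then $\|\mathbf d\|_m\to_p0$ and we take $\mathbf v^2=0$ instead.

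For $\mathbf v=\mathbf v^1+\mathbf v^2$, the residual $\mathbf e-\mathbf A'\mathbf v$ equals $\mathbf r+\mathbf e^\circ$ up to $o_p(1)$ in $\|\cdot\|_m$. These two vectors have disjoint supports. Up to $O(\varepsilon^3)+o_p(1)$, the value $F_0(\mathbf v)$ is therefore at most

$$\tfrac12\|\mathbf r\|_m^2+\chi\|\mathbf r\|_m^2+\langle\mathbf r,\mathbf d\rangle_m=\langle\mathbf r,\mathbf e\rangle_m-\tfrac12\|\mathbf r\|_m^2.$$

Part 1 follows from (8).

**Step 2: A dual bound.** Let

$$I=\{i:\ |e_i|\le\varepsilon,\ Z_i\le\lambda/\varepsilon\}.$$

With high probability, $|I|/m$ lies between two positive constant multiples of $\varepsilon$. The vector $\mathbf r$ vanishes on $I$. We will use these rows to gain a term of order $\varepsilon^2\|\mathbf v\|_2$ at a cost of order $\varepsilon^3$.

Let $\tilde{\mathbf A}$ have columns $\mathbf A'_S$ on $S$ and $\mathbf B$ elsewhere, and denote its rows by $\tilde{\mathbf a}_i^T$. For $\mathbf v\in V$, put $z_i=r_i$ off $I$ and $z_i=-\varepsilon\operatorname{sign}(\tilde{\mathbf a}_i^T\mathbf v)$ on $I$. Then $|z_i|\le1/\varepsilon$ and $Z_i|z_i|\le\lambda$. By (8), uniformly in $\mathbf v$,

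$$\tfrac12\|\mathbf e-\mathbf A'\mathbf v\|_m^2\ge\langle\mathbf z,\mathbf e-\mathbf A'\mathbf v\rangle_m-\tfrac12\|\mathbf z\|_m^2\ge\ell(p)-\langle\mathbf z,\mathbf A'\mathbf v\rangle_m-O(\varepsilon^3)-o_p(1).\tag{9}$$

Write $\mathbf A'=\tilde{\mathbf A}+\mathbf G+\mathbf H$, where $\mathbf G$ keeps the exceptional entries of modulus above $\varepsilon^4hm$ and is zero elsewhere. The matrix $\mathbf H$ vanishes on $S$. With high probability, all its columns satisfy

$$\|\mathbf H_j\|_1\le m|\mu|+D(\varepsilon^4hm+2\tau)\le(D+1)\varepsilon^4hm.\tag{10}$$

Thus $|\langle\mathbf z,\mathbf H\mathbf v\rangle_m|=O(\varepsilon^3)$ on $V$.

Let $N_j$ count the nonzero entries of $\mathbf G_j$, and put $J=\{j:N_j\ge1\}$. Since $|z_iG_{ij}|\le\lambda hm$,

$$\langle\mathbf z,\mathbf G\mathbf v\rangle_m\le\lambda h\sum_jN_j|v_j|\le\lambda h\|\mathbf v_J\|_1+\lambda h\Big(\sum_jN_j(N_j-1)\Big)^{1/2}.\tag{11}$$

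Put $\pi'=\Pr(|a|>\varepsilon^4hm)$. By (A2), $n\pi'$ is bounded for fixed $\varepsilon$. By finite variance, $h^2m^2\pi'\to0$. Therefore

$$h^2\,\mathbb E\sum_jN_j(N_j-1)\le(n\pi')(h^2m^2\pi')\to0,$$

and the last term of (11) is $o_p(1)$. The binomial variable $\sum_jN_j$ has mean at most $mn\pi'$, so $|J|\le K_\varepsilon m$ with high probability for some constant $K_\varepsilon$.

By Lemma 4, $\langle\mathbf r,\mathbf A'_S\mathbf v_S\rangle_m+q\mathbf v^T\mathbf u^*=O(\varepsilon^3)+o_p(1)$ uniformly on $V$. Combining these estimates gives

$$F_0(\mathbf v)\ge\ell(p)+\Delta(\mathbf v)+\frac\varepsilon m\sum_{i\in I}|\tilde{\mathbf a}_i^T\mathbf v|-O(\varepsilon^3)-o_p(1),\tag{12}$$

where

$$\Delta(\mathbf v)=\lambda h\|\mathbf v_{(S\cup J)^c}\|_1-\langle\mathbf r,\mathbf B\mathbf v_{S^c}\rangle_m.$$

**Step 3: The rows in $I$.** This step adapts the small-ball method [11]. Let $\mathcal F$ be generated by the exceptional entries, the set $I$, and the pairs $(\nu_i,\tilde{\mathbf a}_i)$ with $i\notin I$. The function $\Delta$ is $\mathcal F$-measurable because $\mathbf r$ vanishes on $I$.

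Given $\mathcal F$, the rows $\tilde{\mathbf a}_i$, $i\in I$, are independent. Each has its original law reweighted by the density

$$\Pr(|e_i|\le\varepsilon\mid\tilde{\mathbf a}_i)\,/\,\Pr(|e_i|\le\varepsilon).$$

As $\nu_i$ is Gaussian, this density is bounded above. For any fixed $C_1$, it is also bounded below on $\{|\tilde{\mathbf a}_i^T\mathbf u^*|\le C_1\}$. Both bounds are independent of $\varepsilon$.

Under the original law, the Marcinkiewicz–Zygmund inequality bounds the $\alpha_0$th moment of $\tilde{\mathbf a}_i^T\mathbf v/\|\mathbf v\|_2$. By Paley–Zygmund, $|\tilde{\mathbf a}_i^T\mathbf v|\ge\|\mathbf v\|_2/2$ with probability at least some $c_1>0$. Choose $C_1$ so that $\Pr(|\tilde{\mathbf a}_i^T\mathbf u^*|>C_1)\le c_1/2$. Then, for some $c_2>0$,

$$\mathbb E\big[|\tilde{\mathbf a}_i^T\mathbf v|\ \big|\ \mathcal F\big]\ge c_2\|\mathbf v\|_2\qquad(i\in I).\tag{13}$$

Define

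$$\Xi=\sup_{\mathbf v\in V}\Big\{\frac\varepsilon m\sum_{i\in I}\Big(\mathbb E\big[|\tilde{\mathbf a}_i^T\mathbf v|\ \big|\ \mathcal F\big]-|\tilde{\mathbf a}_i^T\mathbf v|\Big)-\Delta(\mathbf v)\Big\}.$$

Taking $\mathbf v=0$ shows that $\Xi\ge0$. With independent random signs $\varsigma_i$, symmetrization and contraction give

$$\mathbb E[\Xi\mid\mathcal F]\le\mathbb E\Big[\sup_{\mathbf v\in V}\Big\{\frac{2\varepsilon}m\sum_{i\in I}\varsigma_i\tilde{\mathbf a}_i^T\mathbf v-\Delta(\mathbf v)\Big\}\ \Big|\ \mathcal F\Big].\tag{14}$$

In the symmetrization, half of $\Delta$ is assigned to each copy of the sample. The contraction is done one sign at a time, using

$$\sup(g+|t|)+\sup(g-|t|)\le\sup(g+t)+\sup(g-t),$$

which holds for any functions $g,t$ on $V$.

The coordinates in $S$ contribute $O(\sqrt{k/m})=o(1)$ to (14), by a second moment bound. The rest of the expression in braces is

$$\langle\mathbf z',\mathbf B\mathbf v_{S^c}\rangle_m-\lambda h\|\mathbf v_{(S\cup J)^c}\|_1,\qquad z_i'=r_i+2\varepsilon\varsigma_i\mathbb 1\{i\in I\}.$$

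Let $\Omega$ be the event that $|I|\le C\varepsilon m$, $|J|\le K_\varepsilon m$ and $\|\mathbf r\|_m\le\bar r+\varepsilon^3$. For a suitable constant $C$ it has high probability. It belongs to both $\mathcal F$ and $\mathcal G$. On $\Omega$ we have $\|\mathbf z'\|_\infty\le1/\varepsilon$ and $\|\mathbf z'\|_m\le\bar r+O(\varepsilon^3)$.

Integrate (14) over $\Omega$, and evaluate the right side by conditioning on $\mathcal G$ and the signs. By (7), Lemma 2 applies outside $J$ with $\lambda'=\lambda+O(\varepsilon^3)$. It applies on $J$ with $\lambda'=\varepsilon^3$. Since $h\|\mathbf v_{S^c}\|_1\le M$, we obtain

$$\mathbb E[\Xi\,\mathbb 1_\Omega]\le O(\varepsilon^3)+o(1).$$

Markov's inequality gives $\Pr(\Xi>\varepsilon^{5/2})\le O(\sqrt\varepsilon)+o(1)$. Together with (12), (13) and the lower bound on $|I|$, this proves part 2.

**Step 4: Convexity.** Apply part 1 with $\varepsilon$ tending to zero sufficiently slowly. This gives $\mathbf v^\circ$, supported off $S$, with $\|\mathbf v^\circ\|_\infty/h\to_p0$ and $F_0(\mathbf v^\circ)\le\ell(p)+o_p(1)$. It follows that $h\|\mathbf v^\circ\|_1=O_p(1)$, $\|\mathbf v^\circ\|_2\to_p0$ and $F(\mathbf v^\circ)\le\ell(p)+o_p(1)$.

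With high probability, every $\mathbf v$ in the unit ball with $F(\mathbf v)\le F(\mathbf v^\circ)$ satisfies $\lambda h\|\mathbf v_{S^c}\|_1\le\ell(p)+qp+1$. It thus belongs to $V$ for a fixed $M$.

Fix $\vartheta\in(0,1)$, and suppose $\|\mathbf v^\circ\|_2<\vartheta$. If the sublevel set contains a point of norm at least $\vartheta$, then by convexity it contains one of norm exactly $\vartheta$. On the event of part 2, this forces

$$c_0\varepsilon^2\vartheta-O(\varepsilon^{5/2})\le o_p(1).$$

The left side is positive for small $\varepsilon$. So the probability that such a point exists has upper limit $O(\sqrt\varepsilon)$ for every small $\varepsilon$, and hence tends to zero. The infimum of $F$ is then attained in $V$, and part 2 shows that it converges to $\ell(p)$. ∎

**Lemma 2.** *Fix $K,\zeta>0$. Uniformly over deterministic $\mathbf z$ with $\|\mathbf z\|_\infty\le K$ and $\|\mathbf z\|_m\le\zeta$,*
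$$\mathbb E\sup_{\|\mathbf v\|_2\le1}\big\{\langle\mathbf z,\mathbf B\mathbf v\rangle_m-\lambda'h\|\mathbf v\|_1\big\}\to0$$
*for each $\lambda'>c\zeta$. If $\mathbf v$ is restricted to a given set of at most $Km$ columns, this holds for each $\lambda'>0$.*

*Proof.* Put $Y_j=\mathbf z^T\mathbf B_j/\sqrt m$. The square of the supremum is at most $m^{-1}\sum_j(|Y_j|-\lambda'T)_+^2$. For $1\le t=O(\sqrt L)$, the inequality $x_+^2\le e^{tx}$ and (6) give

$$\mathbb E(|Y_j|-\lambda'T)_+^2\le2\exp\big\{(1+o(1))t^2\zeta^2/2-t\lambda'T\big\}.$$

For the first claim, take $t=\sqrt L/\zeta$ and use $n/m=e^{L/2}$. The resulting bound is

$$2\exp\Big\{L\Big(1+o(1)-\frac{\lambda'T}{\zeta\sqrt L}\Big)\Big\}\to0.$$

For the second claim, take $t=1$. ∎

**Lemma 3.** *Let $c>0$ and $\eta\in(0,1)$. Let $\mathbf z$ be deterministic, with bounded entries and $\|\mathbf z\|_m\to\zeta>0$. On any given set $U$ of at least $n/2$ columns of $\mathbf B$, there is a random $\mathbf v$ with*
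$$\|\mathbf B\mathbf v-\mathbf z\|_m\to_p0,\quad h\|\mathbf B\mathbf v\|_\infty\to_p0,\quad h\|\mathbf v\|_1\to_p\frac{\zeta}{c(1-\eta)},\quad\|\mathbf v\|_\infty=o(h).$$

*Proof.* We use truncated importance sampling, as in [12]. Put $t=(1-\eta)\sqrt L/\zeta$ and $\theta_i=tz_i/\sqrt m$. Let $Q$ be the law of a column $\mathbf b$ reweighted by

$$\Theta(\mathbf b)=\exp\sum_i\big(\theta_ib_i-\Lambda(\theta_i)\big).$$

Under $Q$ the coordinates are independent. By (6), their means are $\bar b_i=(1+o(1))\theta_i$ and their variances are $1+o(1)$. Also, $\log\Theta$ has mean $(1+o(1))(1-\eta)^2L/2$ and variance $O(L)$. Hence the event $\mathcal E=\{\Theta\le(n/m)^{1-\eta}\}$ satisfies $Q(\mathcal E)\to1$.

For $j\in U$, put $\gamma_j=\Theta(\mathbf B_j)\mathbb 1_{\mathcal E}(\mathbf B_j)/|U|$. Then $0\le\gamma_j\le2(m/n)^\eta/m=o(1/m)$. Independence of the columns gives $\sum_j\gamma_j\to_p1$ and

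$$\mathbb E\big\|\mathbf B\boldsymbol\gamma-\mathbb E_Q[\mathbf b\mathbb 1_{\mathcal E}]\big\|_2^2\le o(1/m)\,\mathbb E_Q\|\mathbf b\|_2^2=o(1).$$

Testing against unit vectors and applying Cauchy–Schwarz gives

$$\big\|\mathbb E_Q[\mathbf b\mathbb 1_{\mathcal E}]-Q(\mathcal E)\bar{\mathbf b}\big\|_2\le\sqrt{2Q(\mathcal E^c)}\to0.$$

Take $\mathbf v=\sqrt m\,\boldsymbol\gamma/t$. Then $(\mathbf B\mathbf v)_i=(1+o(1))z_i$, up to a vector of Euclidean norm $o_p(\sqrt m/t)$. Since $T/t\to\zeta/(c(1-\eta))$ and $t\to\infty$, all four claims follow. ∎

**Lemma 4.** $\ \|m^{-1}(\mathbf A'_S)^T\mathbf r+q\mathbf u_S^*\|_2=O(\varepsilon^3)+o_p(1)$.

*Proof.* The rows are independent, so the expected squared distance of $m^{-1}(\mathbf A'_S)^T\mathbf r$ from its mean is at most $k/(\varepsilon^2m)\to0$.

To compute the mean, put $g(t)=\mathbb E\psi(\nu_1-t,Z_1)$ and $Y=\sum_{j\in S}a_{1j}u_j^*$. For fixed $\varepsilon$, Gaussian smoothing bounds $g'$ and $g''$ uniformly in $m$. With $Y_j=Y-a_{1j}u_j^*$,

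$$\mathbb E[a_{1j}r_1]=u_j^*\,\mathbb E\Big[a_{1j}^2\int_0^1g'(Y_j+\theta a_{1j}u_j^*)\,d\theta\Big]=u_j^*\big(\mathbb Eg'(Y)+o(1)\big).$$

This is uniform in $j\in S$ because $\|\mathbf u^*\|_\infty\to0$. Differentiating the Gaussian density gives $\mathbb Eg'(Y)=-\mathbb E[\nu_1r_1]/\sigma^2$. In the limit, $(\nu_1,e_1)$ is jointly Gaussian, with regression coefficient $\sigma^2/p^2$. Thus

$$\mathbb Eg'(Y)\to-\mathbb E[\Gamma\psi(p\Gamma,Z)]/p=-q+O(\varepsilon^3).\qquad∎$$

### 3.2 Proof of Theorem 1

**Step 1: The equation.** The map $s\mapsto\mathbb E[\Gamma R_s]$ is concave and nondecreasing, and it vanishes only at zero. Also, $s(p)$ is the minimum of $p$ and a positive constant, possibly infinite. Hence $\beta$ is positive, continuous and nondecreasing, while $q=\beta(p)/p$ is nonincreasing.

For $X\ge0$, the point $\hat x_f(q,X)$ lies in $[0,X]$ and is nondecreasing in $q$. The number $q(X-\hat x_f(q,X))$ is a subgradient of $f$ at that point, and is also nondecreasing in $q$. The case $X<0$ is symmetric. Thus $|W_p|\le|X|$, and $|W_p|/p=q|W_p|/\beta(p)$ is nonincreasing in $p$. It follows that

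$$p\mapsto\big(\sigma^2+\rho\,\mathbb EW_p^2\big)/p^2\tag{15}$$

decreases strictly and continuously from $\infty$ to $0$. So (3) has a unique solution.

**Step 2: The limit.** Take $p=\hat p$, $W_j=\hat x_f(q,X_j)-X_j$ and $u_j^*=hW_j$ on $S$. Realize the $X_j$ as the first $k$ terms of one i.i.d. sequence, and condition on that sequence. By (3) and $\mathbb EX^2<\infty$, the vector $\mathbf u^*$ is almost surely a reference vector at level $p$.

Substitute $\mathbf x=\mathbf x^*+\sqrt m\,\mathbf v$ in (1). This gives $\Phi=h^2\sum_{j\in S}f(X_j+W_j)+\min F$, where

$$F(\mathbf v)=\tfrac12\|\mathbf e-\mathbf A'\mathbf v\|_m^2+h^2\sum_{j\in S}\big[f(X_j+W_j+v_j/h)-f(X_j+W_j)\big]+h^2\sum_{j\notin S}f(v_j/h).$$

We have $-qW_j\in\partial f(X_j+W_j)$ and $f(x)\ge\lambda|x|$, so $F\ge F_0$. Since $f(x)/|x|\to\lambda$ at the origin, the other hypothesis in part 3 of Lemma 1 also holds. Hence $\min F\to_p\ell(p)$, and all minimizers of $F$ tend to zero in Euclidean norm.

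Finally, $f(X+W_p)\le qX^2/2$ is integrable. The law of large numbers gives part 1. Part 2 follows from $\mathbf w=\sqrt m(\mathbf u^*+\mathbf v)$. ∎

### 3.3 Proof of Theorem 2

#### 3.3.1 Part 1

The ratio $n/(mL)^{\alpha/2}$ is bounded. This is immediate when $n\le m^{\alpha/2}$, and otherwise follows from $L\ge(\alpha-2)\log m$. Since $\Pr(|a|>x)=o(x^{-\alpha})$, we get $n\Pr(|a|>t\sqrt{mL})\to0$ for every $t>0$. So $Z=0$.

A Gaussian matrix also has $Z=0$, for every polynomial $n$. With $c=1$ and $Z=0$, we have $\beta(p)=\min(p,\lambda)$. For the LASSO,

$$|W_p|=\min\{|X|,\ \lambda p/\beta(p)\},\tag{16}$$

which gives the stated equation.

#### 3.3.2 Part 2

Since $L=O(\log m)$, the ratio $(mL)^{\alpha/2}/n$ tends to zero along a subsequence. Write $t_l=\sqrt{m_lL_l}$ along it. Thin the subsequence so that

$$t_l\ge1,\qquad t_{l+1}/t_l\to\infty,\qquad n_{l+1}/n_l\to\infty,\qquad\sum_{l\ge1}t_l^\alpha/n_l\le\tfrac12.$$

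Give $a$ mass $1/(2n_l)$ at each of $\pm t_l$. Split the remaining mass equally between $\pm t_0$, with $t_0$ chosen to make the variance one. This law is symmetric and has a finite $\alpha$th moment. Along the subsequence, (A2) holds with $\Pr(Z=0)=e^{-1}$ and $\Pr(Z=1)=1-e^{-1}$.

For this $Z$, the variable $R_{s(p)}$ is nonzero and is bounded on $\{Z=1\}$. It is therefore not a multiple of $\Gamma$, and Cauchy–Schwarz is strict:

$$\beta(p)<\big(\mathbb ER_{s(p)}^2\big)^{1/2}\le\min(p,\lambda).$$

Since $X$ is unbounded, (16) shows that (15) exceeds its Gaussian counterpart at every $p$. Hence $\hat p$ is strictly larger, and Theorem 1 completes the proof. ∎

### 3.4 Proof of Theorem 3

In case (b), the matrix is $\alpha_0$-regular for $2<\alpha_0<\alpha$, so Lemma 1 is available in both cases. Take $\lambda=\sigma=1$, with $\boldsymbol\nu$ an auxiliary Gaussian vector. Let $\mathbf s_0=\operatorname{sign}(\mathbf x_0)$ and

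$$\mathcal D(\mathbf u)=h\big(\mathbf s_0^T\mathbf u+\|\mathbf u_{S^c}\|_1\big).$$

This is $h$ times the directional derivative of the $\ell_1$ norm at $\mathbf x_0$.

**Step 1: Recovery.** Let $\rho<\varphi^2$. By the intermediate value theorem, some $p>1$ satisfies $1-p^{-2}=\rho/\beta(p)^2$. Then $\mathbf u^*=-h\mathbf s_0/q$ is a reference vector at level $p$, and

$$F_0(\mathbf v)=\tfrac12\|\mathbf e-\mathbf A'\mathbf v\|_m^2+\mathcal D(\mathbf v).$$

If $\mathbf x_0$ is not the unique solution, some nonzero $\mathbf u\in\ker\mathbf A'$ has $\mathcal D(\mathbf u)\le0$. Every nonempty sublevel set of $F_0$ then contains a ray. By part 3 of Lemma 1, this has probability tending to zero.

**Step 2: An approximate descent direction.** Let $\rho>\varphi^2$. Fix a large $p$ and take $\mathbf u^*=-\sqrt{(p^2-1)/k}\,\mathbf s_0$. Let $\mathbf v$ come from part 1 of Lemma 1, with $\varepsilon$ small, and put $\mathbf u=\mathbf u^*+\mathbf v$. Since $\ell(p)\le p\varphi$, with high probability

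$$\mathcal D(\mathbf u)\le-\sqrt{\rho(p^2-1)}+p\varphi+2,\qquad\|\mathbf A'\mathbf u\|_m\le2+\sqrt{2p\varphi+2}.\tag{17}$$

In Step 3 we find, with high probability, a vector $\mathbf u'$ supported off $S$ such that

$$\mathbf A'\mathbf u'=-\mathbf A'\mathbf u,\qquad h\|\mathbf u'\|_1\le C_*\big(\|\mathbf A'\mathbf u\|_m+1\big),\tag{18}$$

where $C_*=O_p(1)$ does not depend on $p$. The first bound in (17) is negative and of order $p$, while the correction costs $C_*O(\sqrt p)$. By choosing $p$ large, we get $\mathcal D(\mathbf u+\mathbf u')<0$ with limiting probability as close to one as we wish. Since $\mathbf u+\mathbf u'$ is in the kernel, $\mathbf x_0$ is then not a solution.

**Step 3: Exact correction.** Write $\mathbf z=-\mathbf A'\mathbf u$.

*Case (a).* We use [13, Theorem 1.1]. For an $m\times N$ matrix with i.i.d. entries from a fixed symmetric law of unit variance, it provides a constant $C$ with the following property. If $N\ge Cm$, then with high probability the absolute convex hull of the columns contains

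$$C^{-1}\big(B_\infty^m\cap\sqrt{\log(N/m)}\,B_2^m\big),$$

where $B_\infty^m$ and $B_2^m$ are the unit balls. Apply this to differences of disjoint pairs of columns outside $S$, divided by $\sqrt2$. As $c>0$, we obtain a preimage of $\mathbf z$ with

$$h\|\mathbf u'\|_1\le C'\max\{h\|\mathbf z\|_\infty,\ \|\mathbf z\|_m\}.$$

Lemma 1 gives $h\|\mathbf A'\mathbf v\|_\infty\to_p0$. The entries of $\mathbf A'\mathbf u^*$ have bounded $\alpha_0$th moments, so $h\|\mathbf A'\mathbf u^*\|_\infty=O_p(\sqrt L\,m^{1/\alpha_0-1/2})\to_p0$. This proves (18).

*Case (b).* Call an exceptional entry *isolated* if it is the only one in its column. Let $hmZ_i'$ be the largest modulus of an isolated entry in row $i$, or zero if there is none. For some $c_3>0$ and all $t\ge\tau/(hm)$,

$$\Pr(Z_i'\le t)=\big(1-(1-\pi_m)^{m-1}\Pr(|a|>thm)\big)^{n-k}\le e^{-c_3t^{-\alpha}}.$$

A union bound gives $\min_iZ_i'>t_*:=(c_3/(2\log m))^{1/\alpha}$ with high probability. Integrating the same estimate gives $m^{-1}\sum_i(Z_i')^{-2}=O_p(1)$.

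The columns carrying these $m$ entries are distinct. They form a square matrix $\mathbf P+\mathbf Y$, where $\mathbf P$ is diagonal with $|P_{ii}|=hmZ_i'$. The matrix $\mathbf Y$ differs from the corresponding submatrix of $\mathbf B$ by at most $m|\mu|+\tau$ in operator norm. That submatrix has i.i.d. entries, because its selection is $\mathcal G$-measurable.

Seginer's theorem [14] bounds the expected norm of a matrix with i.i.d. centered entries by a constant times the sum of the expected largest row norm and the expected largest column norm. Both are $O(\sqrt m)$ here, since Bernstein's inequality gives, for each fixed $\eta>0$,

$$\Pr\big(\|\mathbf B_j\|_m>1+\eta\big)\le e^{-c_\eta m^{2\delta}}.\tag{19}$$

Thus $\|\mathbf Y\mathbf P^{-1}\|=O_p(1/(Tt_*))$. In case (b) we have $n\asymp(T\sqrt m)^\alpha$, so $T\gtrsim\sqrt L\gtrsim\sqrt{\log m}$. As $\alpha>2$, it follows that $Tt_*\to\infty$.

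Take $\mathbf u'=\mathbf P^{-1}(\mathbf I+\mathbf Y\mathbf P^{-1})^{-1}\mathbf z$ on the selected columns. By Cauchy–Schwarz, with high probability

$$h\|\mathbf u'\|_1\le2\Big(\frac1m\sum_i(Z_i')^{-2}\Big)^{1/2}\|\mathbf z\|_m.$$

This proves (18). ∎

### 3.5 Proof of Theorem 4

Put $\omega_j=\|\mathbf A_j\|_2$. We need three facts about these weights.

- Since $n$ is polynomial in $m$, the Chernoff bound for lower tails of nonnegative variables gives $\min_j\omega_j\ge1-o_p(1)$.
- By (19), $\omega_j\le1+o_p(1)$ uniformly over the columns outside $S$ with no exceptional entry.
- We have $h^2\,\mathbb E\sum_{j\in S}(\omega_j-1)^2\le h^2k\,\mathbb E|\omega_1^2-1|\to0$.

Repeat the proofs of Lemma 1 and Theorem 1 with $Z_i=0$ in Definition 4. Replace $\|\mathbf v_{S^c}\|_1$ by $\sum_{j\notin S}\omega_j|v_j|$ in both $F_0$ and $V$.

In Step 1 of Section 3.1.1 we now have $\mathbf d=0$. Only $\mathbf v^1$ is needed, and the second fact preserves the bound on its cost.

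In Step 2 take $\mathbf G=0$ and $J=\emptyset$, so that (A2) is never used. Since $|a_{ij}|\le\sqrt m\,\omega_j$, estimate (10) is replaced by

$$\|\mathbf H_j\|_1\le m|\mu|+D(\sqrt m\,\omega_j+2\tau)=o(hm)\,\omega_j.$$

Hence $\langle\mathbf z,\mathbf H\mathbf v\rangle_m=o_p(1)$ uniformly on $V$. By the first fact, every $\mathbf v\in V$ has $h\|\mathbf v_{S^c}\|_1\le2M$, and its weighted penalty is at least its unweighted penalty minus $o_p(1)$. So (12) holds, and Step 3 applies without change.

It remains to account for the weights on $S$. By the third fact and Cauchy–Schwarz, they change the cost at $\mathbf x^*$ by $o_p(1)$ and change $F(\mathbf v)$ by at most $o_p(1)\|\mathbf v\|_2$. Step 4 uses only the convexity of $F$ and its values on the unit ball, so it yields the same conclusions. ∎
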